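# SHARP RECOVERY THRESHOLDS FOR BEST-OF-$N$ RETRAINING WITH HETEROGENEOUS SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated best-of-$N$ retraining can fail to recover a reference distribution even when selection preserves it. For score distributions at distance $\delta$, the worst-case reference weight needed for recovery was known to lie between orders $N\delta^2$ and $N^2\delta^2$ when $\delta$ is small. We close this gap and find the leading constant. A weight of $N\delta^2$ always suffices, and the threshold is $(1+o(1))N\delta^2/(8\pi^2)$ as $N\to\infty$ with $N^2\delta\to0$. Every weight above $2/N$ also suffices, however different the score distributions are. Finally, we allow incorrect answers with arbitrary scores. For weights above a constant times $\min\{N\delta^2,1/N\}$, recovery holds if and only if selection preserves the reference and the update amplifies no rare error that is initially present.

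## 1 INTRODUCTION

Best-of-$N$ distillation trains a model on the highest-scoring of $N$ sampled responses (Sessa et al., 2025). When the trained model supplies the next candidates, the effects of selection accumulate. A standard safeguard mixes a fixed reference distribution into every round with weight $\alpha$ (Ferbach et al., 2024; Zhao et al., 2025).

Anonymous (2027) introduced a population model of this loop and proved two main results. If all correct answers have the same score law, a rare-error multiplier decides recovery exactly. If their laws differ by $\delta$ and selection preserves the reference, the worst-case weight is $\Theta(\delta^2)$ for fixed $N$. The second result leaves a factor of order $N$ undetermined, which that paper states as an open problem. The first has only a sufficient counterpart for heterogeneous scores. This raises the question: *how much reference weight does a pool of $N$ candidates require, and what decides recovery once that weight is supplied?*

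**The contributions of this paper are:**

- **Sharp dependence on the candidate count.** The worst-case weight is $\Theta(N\delta^2)$, with absolute constants, for all $N\ge2$ and $\delta\le N^{-2}$. Its asymptotic constant is $1/(8\pi^2)$.
- **A weight independent of the scores.** Every $\alpha>2/N$ stabilizes every preserved full-support target. The previous guarantee for arbitrary scores required $\alpha>1-1/N$.
- **Exact recovery under heterogeneous scores.** For $\alpha>\min\{200N\delta^2,2/N\}$, we give a necessary and sufficient condition for recovery. Neither the correct nor the incorrect answers need share a score law.

**Related work.** The closest work is Anonymous (2027), whose model and notation we adopt. Our lower bound uses that paper's calibrated triangle waves and its integration-by-parts identity for the Jacobian, with a different boundary layer and a sharp spectral estimate. The contraction condition $\alpha>1-1/N$ is due to Zhao et al. (2025) for Plackett–Luce curation. Anonymous (2027) verified it for general scores. For continuous-time replicator–mutator dynamics in zero-sum games, Abe et al. (2022, Theorem 5.2) showed that mutation dissipates KL divergence at a $\chi^2$-type rate. Lemma 4 is a discrete-time analogue. The main new ingredients are an exact formula for the divergence that selection produces (Lemma 5) and a level-crossing argument that bounds it sharply (Appendix A).

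Table 1: Guarantees for preserved targets.

| Quantity | Earlier result | This paper |
|---|---|---|
| Upper bound on the threshold | $N^2\delta^2$, for $N\delta\le1/4$ | $N\delta^2$ always; asymptotically $N\delta^2/(8\pi^2)$ |
| Lower bound | $N\delta^2/(3456\pi^2)$, for $N\ge3$ and small $\delta$ | $(1-O(N^2\delta))\,N\delta^2/(8\pi^2)$ |
| Arbitrary scores | $\alpha>1-1/N$ | $\alpha>2/N$ |
| Error removal with heterogeneous correct scores | Sufficient multiplier condition | Necessary and sufficient multiplier condition |

## 2 PROBLEM SETUP AND MAIN RESULTS

### 2.1 Setting and recovery

**Answers and reference.** Let $q$ be a distribution on a finite set $\mathcal Y$. Its support $\mathcal C$ is the set of correct answers, and $\mathcal B=\mathcal Y\setminus\mathcal C$ is the set of errors. A valid answer with zero reference probability must also vanish in the limit, so we place it in $\mathcal B$.

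**Scores and selection.** Each answer $y$ has a continuous score CDF $F_y$. Put $F_p=\sum_yp_yF_y$. Among $N\ge2$ independent, independently scored draws from $p$, the highest-scoring answer has distribution

$$\mathcal S_N(p)_y=p_yW_y(p),\qquad W_y(p)=N\int F_p^{N-1}\,\mathrm dF_y.$$

The target is *preserved* if $\mathcal S_N(q)=q$, that is, if $W_i(q)=1$ on $\mathcal C$. The *diameter* of the correct scores is $\max_{i,i'\in\mathcal C}\|F_i-F_{i'}\|_\infty$.

**Retraining.** For $0<\alpha<1$, the iteration is

$$p_{t+1}=T_\alpha(p_t)=\alpha q+(1-\alpha)\mathcal S_N(p_t).$$

It *recovers* $q$ from $p_0$ if $p_t\to q$. Recovery is *global* if this holds for every $p_0$.

### 2.2 Recovery under heterogeneous scores

Define the multiplier of an error against the reference mixture by

$$m_j=N\int F_q^{N-1}\,\mathrm dF_j,\qquad m_*=\max\{m_j:j\in\mathcal B,\ p_{0,j}>0\},$$

where an empty maximum is zero.

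**Theorem 1** (Exact recovery under heterogeneous scores)**.** *Let the correct scores have diameter at most $\delta$, and suppose $\alpha>\min\{200N\delta^2,\,2/N\}$. For every $p_0$,*

$$p_t\to q\quad\Longleftrightarrow\quad\mathcal S_N(q)=q\ \text{ and }\ (1-\alpha)m_*\le1.$$

The case $\delta=0$ is the equivalence in Theorem 1 of Anonymous (2027). For $\delta>0$, Theorem 5 of that paper gives a sufficient condition in terms of $\max_{i,j}N\int F_i^{N-1}\mathrm dF_j$, which is at least $m_*$ by convexity. It requires $N\delta<1$ and a weight of order $N^2\delta^2$. The next theorem shows that the order $N\delta^2$ in our hypothesis is necessary for small $\delta$. We have not optimized the constant $200$.

### 2.3 Sharp stabilization of preserved targets

Call a system *admissible* for $(N,\delta)$ if $\mathcal B=\varnothing$, the target is preserved, and the diameter is at most $\delta$. Following Anonymous (2027), let $\alpha_{\rm crit}(N,\delta)$ be the infimum of those $\alpha_0\in[0,1]$ for which every weight in $[\alpha_0,1]$ gives global recovery in every admissible system.

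**Theorem 2** (Sharp quadratic stabilization)**.** *There is an absolute constant $C$ such that, for all $N\ge2$ and $0<\delta\le1$,*

$$(1-CN^2\delta)\,\frac{N\delta^2}{8\pi^2}\ \le\ \alpha_{\rm crit}(N,\delta)\ \le\ \min\Big\{N\delta^2,\frac2N\Big\}.\tag{1}$$

*If $N\to\infty$ and $N\delta\to0$, then*

$$\alpha_{\rm crit}(N,\delta)\le(1+o(1))\,\frac{N\delta^2}{8\pi^2}.\tag{2}$$

*In particular, $\alpha_{\rm crit}(N,\delta)\sim N\delta^2/(8\pi^2)$ as $N\to\infty$ with $N^2\delta\to0$. For every positive weight below the left side of (1), there is an admissible system in which almost every initialization fails to recover.*

The threshold is nondecreasing in $\delta$. Hence (1) gives $\alpha_{\rm crit}=\Theta(N\delta^2)$ uniformly over $N\ge2$ and $\delta\le N^{-2}$. The lower bound comes from linear instability, and no construction of that kind can give order $N\delta^2$ beyond this range.

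**Proposition 3** (Range of linear instability)**.** *There is an absolute constant $C'$ such that, if $N\delta\le1$ and $\alpha>C'\delta/N$, the Jacobian of $T_\alpha$ at $q$ has spectral radius below one in every admissible system.*

Note that $\delta/N=o(N\delta^2)$ exactly when $N^2\delta\to\infty$.

## 3 DIVERGENCE PRODUCTION AND REFERENCE DISSIPATION

Throughout, write

$$k=N-1,\qquad\beta=1-\alpha,\qquad a=\alpha/\beta,\qquad\phi(x)=x-1-\log x.$$

We use the elementary bound

$$0\le\phi(x)\le\frac{(x-1)^2}{2\min\{1,x\}}.\tag{3}$$

Since $p_t\ge\alpha q$ for $t\ge1$, we consider only distributions $p$ that are positive on $\mathcal C$. Sums over $i$ range over $\mathcal C$. Put $r_i=p_i/q_i$, $z=p(\mathcal B)$, and

$$\chi^2=\sum_i\frac{(p_i-q_i)^2}{p_i}=\sum_iq_i\big(r_i+r_i^{-1}-2\big),\qquad\Lambda(p)=-\sum_iq_i\log W_i(p).$$

Thus $\Lambda(p)=\mathrm{KL}(q\|\mathcal S_N(p))-\mathrm{KL}(q\|p)$ is the divergence produced by selection. Cauchy–Schwarz gives $\mathrm{TV}(p,q)\le\chi$ and $z^2/(1-z)\le\chi^2$. If $\mathcal B=\varnothing$, it gives $\mathrm{TV}(p,q)\le\chi/2$.

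A subscript $t$ denotes evaluation at $p_t$. The update and the definition of $\chi$ give

$$W_i(p_t)=\frac{r_{t+1,i}}{r_{t,i}}\Big[1+a\big(1-r_{t+1,i}^{-1}\big)\Big],\qquad\sum_iq_i\big(r_i^{-1}-1\big)=\chi^2+z.\tag{4}$$

**Lemma 4** (Dissipation by mixing)**.** *Let $0\le\gamma<a$. If $\Lambda(p)\le az+\gamma\chi^2$ for all $p\ge\alpha q$, then recovery is global. If also $\mathcal B=\varnothing$, then for $t\ge1$,*

$$\mathrm{KL}(q\|p_t)\le[\beta(1+\gamma)]^{t-1}\big(1+\log(1/\alpha)\big).$$

*Proof.* Take logarithms in (4), use $\log(1+x)\le x$, and average under $q$:

$$\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|p_t)+\Lambda(p_t)-a(\chi_{t+1}^2+z_{t+1}).$$

The nonnegative quantity $V_t=\mathrm{KL}(q\|p_t)+a(\chi_t^2+z_t)$ therefore satisfies $V_{t+1}\le V_t-(a-\gamma)\chi_t^2$. Hence $\chi_t\to0$.

If $\mathcal B=\varnothing$, then $\mathrm{KL}(q\|p)\le\chi^2$, so $V_t\le\chi_t^2/\beta$ and $V_{t+1}\le\beta(1+\gamma)V_t$. Finally, $p_1\ge\alpha q$ gives $V_1\le\log(1/\alpha)+1$. □

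To estimate $\Lambda$, we view selection at $p$ from a competition run at $q$. Let $I$ and $X$ be the label and score of the winner among $N$ draws from $q$, and set

$$U=F_q(X),\qquad\rho=F_p(X)/F_q(X).$$

The variable $U$ has density $Nu^k$ on $[0,1]$. Under preservation, $I$ has law $q$, and the law of $X$ given $I=i$ is $NF_q^k\,\mathrm dF_i$.

**Lemma 5** (Production by selection)**.** *If the target is preserved, then*

$$W_i(p)=\mathbb E[\rho^k\mid I=i],\qquad\mathbb E\rho=1-\frac1k\sum_{j\in\mathcal B}p_j(m_j-1).\tag{5}$$

*If also $\mathcal B=\varnothing$, then*

$$\Lambda(p)=k\,\mathbb E\phi(\rho)-\mathbb E\phi\big(\rho^k/W_I(p)\big).\tag{6}$$

*Proof.* The first identity follows from the conditional law of $X$. Integration by parts gives

$$\mathbb E\rho=\frac Nk\int F_p\,\mathrm d(F_q^k)=\frac{N-\sum_yp_yW_y(q)}k,$$

which is the second. If $\mathcal B=\varnothing$, both $\rho$ and $\rho^k/W_I(p)$ have mean one. The right side of (6) then equals $-k\,\mathbb E\log\rho+\mathbb E\log(\rho^k/W_I(p))=\Lambda(p)$. □

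The positive term in (6) carries one factor of $N$. A direct expansion of $\log W_i$ produces two, which accounts for the gap in the earlier bounds.

## 4 STABILIZATION AND ERROR REMOVAL

### 4.1 A global bound linear in the candidate count

**Proposition 6.** *In every admissible system, $\Lambda(p)\le N\delta^2\chi^2$.*

*Proof.* Let $b_i\ge0$ have minimum $m$ and maximum $M$, with $M-m\le h$. Put $P=\sum_ip_ib_i$ and $Q=\sum_iq_ib_i$, and assume $Q>0$. We claim that

$$\phi(P/Q)\le\frac{h^2\chi^2}{2Q^2}.\tag{7}$$

Cauchy–Schwarz and the inequality $\sum_ip_i(M-b_i)(b_i-m)\ge0$ give

$$(P-Q)^2\le\chi^2\operatorname{Var}_p(b)\le\chi^2(M-P)(P-m).$$

If $P\ge Q$, then (7) follows from (3). If $P<Q$, use (3) together with $M-P\le h$ and $(P-m)/P\le(M-m)/M\le h/Q$.

For $N\ge3$, apply (7) to $b_i=F_i(X)$. Since $\mathbb EU^{-2}=N/(N-2)$,

$$\phi(\rho)\le\frac{\delta^2\chi^2}{2U^2},\qquad k\,\mathbb E\phi(\rho)\le\frac{N(N-1)}{2(N-2)}\delta^2\chi^2\le N\delta^2\chi^2.\tag{8}$$

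The claim now follows from (6).

For $N=2$, (5) gives $\sum_iq_iW_i(p)=1$, so $\Lambda(p)=\sum_iq_i\phi(W_i(p))$. For each $i$, apply (7) to $b_l=2\int F_l\,\mathrm dF_i$. Here $P=W_i(p)$, $Q=1$ and $h=2\delta$, so $\phi(W_i(p))\le2\delta^2\chi^2$. □

By Lemma 4, every $\alpha\ge N\delta^2$ gives geometric recovery. The rate depends neither on the number of answers nor on the smallest target probability.

### 4.2 A weight independent of the scores

We now allow errors. Suppose the target is preserved and $\beta m_j\le1$, equivalently $m_j-1\le a$, for all $j\in\mathcal B$. Jensen's inequality in (5) gives

$$\bar w:=\sum_iq_iW_i(p)^{1/k}\ge\mathbb E\rho\ge1-\frac{az}k.\tag{9}$$

**Proposition 7.** *Under these assumptions, recovery is global if $\alpha>\min\{2/N,\,1-1/N\}$.*

*Proof.* Coupling the candidates shows that $\mathcal S_N$ is $N$-Lipschitz in total variation. If $\alpha>1-1/N$, then $T_\alpha$ is a contraction fixing $q$. This known argument covers $N\le3$.

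Let $n=N-2\ge2$ and $\alpha>2/N$, so that $a>2/n$. Apply the weighted arithmetic–geometric mean inequality to

$$1+a\big(1-r_{t+1,i}^{-1}\big),\qquad r_{t+1,i}^{2/n},\qquad r_{t,i}^{-2/n},$$

with weights $1/k$, $n/(2k)$ and $n/(2k)$. By (4), their geometric mean is $W_i(p_t)^{1/k}$. Therefore

$$k\big(W_i(p_t)^{1/k}-1\big)\le a\big(1-r_{t+1,i}^{-1}\big)+\frac n2\Big(r_{t+1,i}^{2/n}+r_{t,i}^{-2/n}-2\Big).\tag{10}$$

Define

$$\widetilde V_t=\frac n2\Big(1-\sum_iq_ir_{t,i}^{2/n}\Big)+a(\chi_t^2+z_t).$$

This is nonnegative by concavity, because $2/n\le1$. The power series of $\cosh$ gives $r^{2/n}+r^{-2/n}-2\le(2/n)^2(r+r^{-1}-2)$. Average (10) under $q$, and use this inequality with (4) and (9). The result is

$$\widetilde V_{t+1}\le\widetilde V_t-(a-2/n)\chi_t^2.$$

Hence $\chi_t\to0$. □

Propositions 6 and 7 prove the upper bound in (1).

### 4.3 Proof of Theorem 1

**Necessity.** If $p_t\to q$, continuity gives $T_\alpha(q)=q$, so the target is preserved. An initially present error $j$ stays present, because $\mathcal S_N(p)_j\ge p_j^N$. Moreover $p_{t+1,j}/p_{t,j}\to\beta m_j$. Since $p_{t,j}\to0$, this limit is at most one.

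**Sufficiency.** Errors absent at time zero never appear, so delete them. By Proposition 7, we may assume $200N\delta^2<\alpha\le\min\{2/N,1-1/N\}$. Then

$$\beta\ge\tfrac13,\qquad a\le k,\qquad N\beta\ge N-2,\qquad N\delta\le\tfrac1{10}.$$

Fix $p\ge\alpha q$, so that $z\le\beta$. We first show that the correct answers have nearly equal weights, whatever the error scores are.

Couple $k$ draws from $p$ with $k$ draws from $q$, maximally at each position and with equal scores when the labels agree. Suppose the two maximal scores differ. The larger one then comes from a position where the labels disagree, and it exceeds the $q$-scores at the other $k-1$ positions. A union bound shows that the laws with CDFs $F_p^k$ and $F_q^k$ are at total variation distance at most

$$\sum_y|p_y-q_y|\;k\int F_q^{k-1}\,\mathrm dF_y\le\|p-q\|_1\Big(1+\frac{N-2}{N\beta}\Big)\le4\chi.$$

Here we used $ku^{k-1}\le1+(k-1)u^k$ and $W_y(q)\le1/\beta$.

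For $i,i'\in\mathcal C$, integration by parts gives

$$W_i(p)-W_{i'}(p)=N\int(F_{i'}-F_i)\,\mathrm d(F_p^k).\tag{11}$$

This difference is at most $N\delta$ in absolute value. It vanishes at $p=q$, so it is also at most $8N\delta\chi$. By (9),

$$\max_iW_i(p)\ge(1-az/k)^k\ge1-az\ge\beta.$$

Thus every $W_i(p)$ is at least $\beta-N\delta\ge0.7\beta$. The numbers $\log W_i(p)$ therefore lie in an interval of length $8N\delta\chi/(0.7\beta)$.

Hoeffding's lemma states that $\log\mathbb Ee^\xi\le\mathbb E\xi+L^2/8$ when $\xi$ lies in an interval of length $L$. Applied to $\xi=k^{-1}\log W_I(p)$, it gives

$$\Lambda(p)+k\log\bar w\le\frac1{8k}\Big(\frac{8N\delta\chi}{0.7\beta}\Big)^2\le\frac{98N\delta^2}\beta\chi^2\le0.49\,a\chi^2.$$

By (9), (3) and $a\le k$,

$$-k\log\bar w\le az+k\,\phi(1-az/k)\le az+\frac{az^2}{2(1-z)}\le az+\frac a2\chi^2.$$

Hence $\Lambda(p)\le az+0.99\,a\chi^2$, and Lemma 4 gives recovery. □

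### 4.4 The leading constant

**Proof roadmap for the rest of Theorem 2.** For large $N$, the negative term in (6) dominates unless $\rho$ is almost determined by the winner's label. Every label occurs in every score-quantile interval of length $3\delta$. The CDF perturbation $F_p-F_q$ must therefore traverse its range over and over. Appendix A bounds the $\chi^2$ cost of one traversal, and Wirtinger's inequality then gives (2). Appendix B shows that triangle waves attain the same constant, and Appendix C proves Proposition 3.

## 5 DISCUSSION

The candidate count affects stabilization in two ways. When score laws are very close, each additional candidate raises the worst-case weight by about $\delta^2/(8\pi^2)$ on average. For very large pools, the required weight tends to zero at every diameter, provided the target is preserved at that pool size. Once enough weight is supplied, recovery is decided entirely by the selection weights $W_y(q)$ at the reference.

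The sharp results concern $\delta\le N^{-2}$. We have not determined the order of the global threshold for $\delta\gg N^{-2}$, and we do not claim that $2/N$ is optimal. Proposition 3 shows that, for $N^{-2}\ll\delta\le N^{-1}$, a failure at a weight of order $N\delta^2$ would have to coexist with a locally attracting target. The exact constant at each fixed $N$ also remains open.

## A THE SHARP UPPER BOUND

All appendices concern admissible systems in quantile coordinates. Since $q_i\,\mathrm dF_i\le\mathrm dF_q$, we have $F_i=G_i\circ F_q$ for Lipschitz CDFs $G_i$ on $[0,1]$. Replacing $F_i$ by $G_i$ changes neither the weights nor the diameter. Then $X=U$, $\sum_iq_iG_i(u)=u$, and $|G_i(u)-u|\le\delta$.

### A.1 Reduction to a variance bound

By Lemma 4, (2) follows if $\limsup\Lambda(p)/(N\delta^2\chi^2)\le1/(8\pi^2)$ along every sequence of admissible systems and interior points $p\ne q$ with $N\to\infty$ and $N\delta\to0$. Suppose instead that the ratio is at least $c>1/(8\pi^2)$ along such a sequence. We suppress the sequence index. Put

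$$v_i=\frac{p_i-q_i}\chi,\qquad D(u)=\frac1\delta\sum_iv_iG_i(u).$$

Then $\sum_iv_i^2/p_i=1$, $D(1)=0$ and $\rho=1+\delta\chi D(U)/U$. The diameter bound gives $|D|\le\mathrm{TV}(p,q)/\chi\le\min\{1/2,1/\chi\}$.

On $\{U\ge1/2\}$ we have $|\rho-1|\le2\delta$, so $\phi(\rho)=(\frac12+o(1))(\rho-1)^2$ uniformly. On the complement, use the pointwise bound in (8). Since $\mathbb E|U^{-2}-1|\to0$,

$$k\,\mathbb E\phi(\rho)=\tfrac12N\delta^2\chi^2\big(\mathbb ED(U)^2+o(1)\big).$$

By (6), $\liminf\mathbb ED(U)^2\ge2c$. In particular, $\chi$ is bounded. The identity $\mathbb E\rho=1$ gives $\mathbb E[D(U)/U]=0$, so $\mathbb ED(U)\to0$. Hence

$$\liminf\operatorname{Var}D(U)\ge2c>\frac1{4\pi^2}.\tag{A.1}$$

Since $\Lambda(p)>0$, (6) and (8) also give $\mathbb E\phi(\rho^k/W_I(p))\le N\delta^2\chi^2$. By (11) and $\sum_ip_iW_i(p)=1$, we have $|W_i(p)-1|\le N\delta$. Thus $\rho^k/W_I(p)\to1$ uniformly on $\{U\ge1/2\}$. Near one, $\phi(x)\ge\frac13\log^2x$. With $\xi_i=\log W_i(p)/(k\delta\chi)$, we obtain

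$$\mathbb E\Big[\Big(\frac{\log\rho}{\delta\chi}-\xi_I\Big)^2;\ U\ge\tfrac12\Big]\le\frac{3N}{k^2}\to0.$$

So $D(U)-\xi_I\to0$ in probability. After truncating each $\xi_i$ to $[-1/2,1/2]$,

$$\mathbb E\big(D(U)-\xi_I\big)^2\to0.\tag{A.2}$$

Write $v_i^-=\max\{-v_i,0\}$. This is nonzero only when $p_i<q_i$, so

$$\sum_i(v_i^-)^2/q_i\le1.\tag{A.3}$$

Pass to a subsequence along which two measures on $[-1/2,1/2]$ converge weakly. The law of $\xi_I$ tends to $\mu$, and the measure with mass $v_i^-$ at each $\xi_i$ tends to $\sigma$. By (A.2), the law of $D(U)$ also tends to $\mu$. We will show that $\operatorname{Var}\mu\le1/(4\pi^2)$, contradicting (A.1).

### A.2 Two constraints on the limit

**Lemma A.1.** *Every bounded, nonnegative, lower semicontinuous $h$ satisfies $2\int h\,\mathrm d\sigma\le(\int h^2\,\mathrm d\mu)^{1/2}$.*

*Proof.* By monotone convergence, we may take $h$ continuous. Write $\mathbb E_i$ for expectation given $I=i$. For any fixed continuous $g$, integration by parts against a primitive of $g$ gives

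$$\sum_iv_i\,\mathbb E_ig(D(U))=\delta\int_0^1Nu^kg(D)\,\mathrm dD=O(N\delta)\to0.\tag{A.4}$$

Take $g=h$ and use $|v_i|=v_i+2v_i^-$. Then

$$\sum_i|v_i|\,\mathbb E_ih(D(U))=2\sum_iv_i^-\,\mathbb E_ih(D(U))+o(1)\longrightarrow2\int h\,\mathrm d\sigma.$$

In the last step, (A.2), (A.3) and Cauchy–Schwarz allow us to replace $h(D(U))$ by $h(\xi_i)$.

By Cauchy–Schwarz, the square of the left side is at most $\sum_ip_i\,\mathbb E_ih(D(U))^2$. Now $p_i=q_i+\chi v_i$ with $\chi$ bounded. Applying (A.4) to $g=h^2$ shows that this sum tends to $\int h^2\,\mathrm d\mu$. □

**Lemma A.2** (Cost of a level crossing)**.** *If $x<y$ lie in the interior of the convex hull of $\operatorname{supp}\mu$, then $\sigma((x,y))\ge y-x$.*

*Proof.* The density of $U$ is at least $N/e$ on $[1-1/N,1]$. Since $N\delta\to0$, at least half of this interval can be covered by disjoint subintervals of length $6\delta$. By (A.2), one of them, $J$, satisfies

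$$\sum_iq_i\int_J(D-\xi_i)^2\,\mathrm dG_i=o(\delta).\tag{A.5}$$

Each $G_i$ gives mass at least $\delta$ to each half of $J$, and mass at most $8\delta$ to $J$.

For some fixed $\epsilon>0$, the sets $\{i:\xi_i>y+\epsilon\}$ and $\{i:\xi_i<x-\epsilon\}$ eventually have $q$-mass bounded away from zero. By (A.5), $D$ must then exceed $y$ somewhere in the first half of $J$ and fall below $x$ somewhere in the second.

Fix an integer $B\ge1$ and $\eta\in(0,1)$. Put $\ell=(y-x)/B$ and $y_b=y-b\ell$. By continuity there are points $u_0<\dots<u_B$ in $J$ with $D(u_b)=y_b$. Choose fixed Lipschitz functions $0\le g_b\le\mathbf 1_{(y_b,y_{b-1})}$ with $\int g_b\ge(1-\eta)\ell$. Then

$$(1-\eta)\ell\le-\int_{u_{b-1}}^{u_b}g_b(D)\,\mathrm dD\le\frac1\delta\sum_iv_i^-\int_{u_{b-1}}^{u_b}g_b(D)\,\mathrm dG_i.$$

By (A.3), (A.5) and Cauchy–Schwarz, replacing $g_b(D)$ by $g_b(\xi_i)$ changes the right side by at most $\mathrm{Lip}(g_b)\,\delta^{-1}\sqrt{8\delta\cdot o(\delta)}=o(1)$. Thus

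$$(1-\eta)\ell-o(1)\le M_bL_b,\qquad M_b=\sum_iv_i^-g_b(\xi_i),\qquad L_b=\max_i\frac{G_i(u_b)-G_i(u_{b-1})}\delta.$$

Let $i_b$ attain the maximum. Regrouping terms and using the diameter bound gives

$$\delta\sum_{b=1}^BL_b=G_{i_B}(u_B)-G_{i_1}(u_0)+\sum_{b=1}^{B-1}\big[G_{i_b}(u_b)-G_{i_{b+1}}(u_b)\big]\le(B+7)\delta.$$

Cauchy–Schwarz now yields

$$B^2(1-\eta)\ell-o(1)\le\Big(\sum_b\sqrt{M_bL_b}\Big)^2\le(B+7)\sum_bM_b.$$

The last sum tends to $\int\sum_bg_b\,\mathrm d\sigma\le\sigma((x,y))$. Therefore $\sigma((x,y))\ge(1-\eta)\frac B{B+7}(y-x)$. Let $B\to\infty$ and $\eta\to0$. □

### A.3 Completion of the proof

Let $Q$ be the quantile function of $\mu$, and let $\bar\mu$ be its mean. The function $H(s)=\int_s^1(Q-\bar\mu)$ is concave and vanishes at $0$ and $1$. Define

$$h(x)=\min\big\{H\big(\mu((-\infty,x))\big),\ H\big(\mu((-\infty,x])\big)\big\}.$$

This function is nonnegative and lower semicontinuous. It vanishes outside the interior of the convex hull of $\operatorname{supp}\mu$. Off a countable set it equals $\int_{y>x}(y-\bar\mu)\,\mathrm d\mu(y)$, so Fubini's theorem gives $\int h(x)\,\mathrm dx=\operatorname{Var}\mu$. Applying Lemma A.2 to the components of the open sets $\{h>s\}$ gives $\int h\,\mathrm d\sigma\ge\operatorname{Var}\mu$.

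Concavity of $H$ gives $h(Q(s))\le H(s)$. By Wirtinger's inequality for functions vanishing at both endpoints,

$$\int h^2\,\mathrm d\mu\le\int_0^1H^2\le\frac1{\pi^2}\int_0^1(H')^2=\frac{\operatorname{Var}\mu}{\pi^2}.$$

Lemma A.1 now gives $2\operatorname{Var}\mu\le\sqrt{\operatorname{Var}\mu}/\pi$, that is, $\operatorname{Var}\mu\le1/(4\pi^2)$. This contradicts (A.1) and proves (2). □

## B A MATCHING LOWER BOUND

In the coordinates $p_i=q_i(1+x_i)$, the complexified tangent space is $\{x:\sum_iq_ix_i=0\}$. We give it the $L^2(q)$ inner product. The Jacobian of $\mathcal S_N$ at a preserved target is $\mathrm{Id}+A$, where

$$(Ax)_i=Nk\int_0^1u^{N-2}D_x\,\mathrm dG_i,\qquad D_x=\sum_jq_jx_jG_j.\tag{B.1}$$

All implied constants below are absolute. By increasing $C$ in (1), we may assume that $N^2\delta$ is below any fixed absolute constant.

### B.1 Score distributions and exact preservation

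Let $K$ be an integer for which $\theta=N/K$ is small. Divide $[0,1]$ into $K$ equal cells, and call all but the first and last *inner*. Put $w_m(u)=(m+1)u^m$ for integers $0\le m\le N$.

Suppose $|\psi|$ has average at most $M$ on every cell, and $\psi$ has average $\bar\psi$ on every inner cell. Then

$$\int_0^1w_m\psi\,\mathrm du=\bar\psi+O(M\theta).\tag{B.2}$$

Indeed, replacing $w_m$ by its cell averages changes the integral by at most $M(m+1)/K$, and the two end cells have $w_m$-mass at most $2(m+1)/K$.

Take $K$ answers $i=0,\dots,K-1$ and a uniform target. As in Anonymous (2027, Appendix C), let $g_i$ be the continuous, one-periodic, mean-zero triangle wave with

$$g_i'=K\mathbf 1_{[i/K,(i+1)/K)}-1\quad\text{on }[0,1).$$

Then $|g_i|\le1/2$ and $\sum_ig_i=0$. For a continuous one-periodic $g$, let $\widehat g$ be the continuous function that equals $g(Ku)$ on the inner cells, is affine on the end cells, and vanishes at $0$ and $1$. Set

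$$\zeta_i=\frac{\int w_{N-2}\,\widehat g_i}{\int w_{N-2}\,\widehat1},\qquad f_i=\widehat g_i-\zeta_i\widehat1,\qquad G_i(u)=u+\frac{f_i(u)}K.$$

By (B.2), $\zeta_i=O(\theta)$, so $|f_i|\le1/2+O(\theta)\le1$. The slope $G_i'$ lies in $\{0,K\}$ on inner cells and in $[0,2]$ on end cells. Thus the $G_i$ are continuous CDFs. Their diameter is at most $(1+C_1\theta)/K$ for an absolute constant $C_1$.

Since $\sum_if_i=0$, we have $F_q(u)=u$. Integration by parts gives $W_i(q)=1-\theta\int w_{N-2}f_i=1$, so the target is preserved exactly.

### B.2 An unstable eigenvalue

For a unit tangent vector $x$, put $g_x=\sum_jq_jx_jg_j$. Then $|g_x|\le1/2$, and $g_x'=x_i$ on $(i/K,(i+1)/K)$. Moreover $KD_x=\widehat g_x+O(\theta)$ uniformly. Applying (B.2) to $\widehat g_xG_i'$ and to $G_i'$ in (B.1) gives

$$\|A-\theta\Omega\|=O(\theta^2),\qquad(\Omega x)_i=K\int_{i/K}^{(i+1)/K}g_x.$$

Let $x_j=\omega^j$ with $\omega=e^{2\pi\mathrm il/K}$ and $1\le l<K$. Then $g_x(j/K)=x_j/(K(\omega-1))$. Averaging consecutive values gives

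$$\Omega x=-\frac{\mathrm i}{2K}\cot\Big(\frac{\pi l}K\Big)\,x.$$

So $\Omega$ is normal. Its eigenvalue for $l=1$ has modulus $1/(2\pi)+O(K^{-2})$ and is separated from the others by an absolute constant.

By normality, the spectrum of every matrix on the segment from $\theta\Omega$ to $A$ lies within $O(\theta^2)$ of that of $\theta\Omega$. For small $\theta$, continuity of the spectrum therefore gives an eigenvalue $\nu$ of $A$ with

$$|\nu|^2=\frac{\theta^2}{4\pi^2}+O(\theta^3).$$

Let $x$ be a unit eigenvector for $\nu$. By (B.1), $2\operatorname{Re}\nu=Nk\int u^{N-2}\,\mathrm d|D_x|^2$. This is zero for $N=2$. For $N\ge3$, integration by parts and (B.2) give

$$2\operatorname{Re}\nu=-Nk\int_0^1w_{N-3}|D_x|^2=-\frac kN\theta^2\Big(\int_0^1|g_x|^2+O(\theta)\Big).$$

Wirtinger's inequality for periodic mean-zero functions gives $\int_0^1|g_x|^2\le(4\pi^2)^{-1}\int_0^1|g_x'|^2=1/(4\pi^2)$. Hence, for every $N\ge2$,

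$$|1+\nu|^2\ge1+\frac{\theta^2}{4\pi^2N}-O(\theta^3).$$

Choose $K=\lceil(1+C_1N\delta)/\delta\rceil$. The diameter is then at most $\delta$, and $\theta=N\delta(1-O(N\delta))$. Therefore

$$|1+\nu|^2\ge1+\frac{N\delta^2}{4\pi^2}\big(1-O(N^2\delta)\big).$$

For a suitable $C$, every $\alpha$ below the left side of (1) satisfies $\beta|1+\nu|>1$.

### B.3 Failure from almost every initialization

We use the following consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7; see also Anonymous, 2027, Lemma C.1). If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighborhood of it form a Lebesgue null set.

Here $\|A\|=O(\theta)<1$, so the Jacobian of $T_\alpha$ at $q$ is invertible and this result supplies a null set $\mathcal Z$. The Jacobian determinant of $T_\alpha$ is a nonzero polynomial on the affine hull of the simplex. Thus $T_\alpha$ is a local diffeomorphism off a null set, and preimages of null sets are null. Every recovering orbit starts in $\bigcup_{t\ge0}T_\alpha^{-t}(\mathcal Z)$, which is null. This completes the proof of Theorem 2. □

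## C THE RANGE OF LINEAR INSTABILITY

We prove Proposition 3 by showing that every eigenvalue $\lambda$ of $\mathrm{Id}+A$ satisfies $|\lambda|^2\le1+O(\delta/N)$.

Expanding Proposition 6 to second order at $q$ gives $\|\mathrm{Id}+A\|^2\le1+2N\delta^2$. This suffices if $N^2\delta\le C_0$, where $C_0$ is a large absolute constant. So assume $N^2\delta>C_0$, which implies $N>C_0$.

Let $x$ be a unit eigenvector with $|\lambda|>1$. Put

$$Z=\frac{kD_x(U)}U,\qquad R=Z-(\lambda-1)x_I,\qquad\tau^2=\mathbb E|Z|^2,\qquad\Psi(u)=Nk\,u^{N-2}|D_x(u)|^2.$$

By (B.1), $\mathbb E[R\mid I]=0$. Also $D_x'(u)=\mathbb E[x_I\mid U=u]$ and $\Psi(0)=\Psi(1)=0$. Integrating $\Psi'$ over $[u,1]$ gives

$$\begin{aligned}\Psi(u)&=-\mathbb E\Big[\tfrac{k-1}k|Z|^2+2\operatorname{Re}(\bar Zx_I);\ U>u\Big]\\&=\mathbb E\Big[\tfrac1k|Z|^2+|x_I|^2-|\lambda x_I+R|^2;\ U>u\Big].\end{aligned}\tag{C.1}$$

At $u=0$, this reads

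$$|\lambda|^2-1+\mathbb E|R|^2=\tau^2/k.\tag{C.2}$$

Hence $\mathbb E|R|^2\le\tau^2/k$ and $|\lambda-1|^2=\tau^2-\mathbb E|R|^2\ge\tau^2/2$.

Let $J=[1-2\delta,1]$. Every $G_i$ gives $J$ mass between $\delta$ and $3\delta$. Since $N\delta\le1$, we have $u^N\ge c_0$ on $J$ for an absolute constant $c_0>0$. Thus $c_0N\delta\le\mathbb P(U\in J\mid I=i)\le3N\delta$ for every $i$. Using $|Z|^2\ge\frac12|\lambda-1|^2|x_I|^2-|R|^2$, we get

$$\mathbb E\big[|Z|^2\mid U\in J\big]\ge\frac{c_0\tau^2}{12}-\frac{\tau^2}{c_0kN\delta}\ge\frac{c_0\tau^2}{24},\tag{C.3}$$

provided $C_0$ is large enough.

On the other hand, $|\lambda|>1$ implies $|x_I|^2-|\lambda x_I+R|^2\le2|x_I||R|$. For $u\in J$, (C.1) and Cauchy–Schwarz therefore give

$$\Psi(u)\le\frac{\tau^2}k+2\tau\sqrt{\frac{3N\delta}k}.$$

On $\{U\in J\}$ we have $|Z|^2=\frac kNU^{-N}\Psi(U)\le\Psi(U)/c_0$. Comparing with (C.3) gives $\tau^2=O(\tau^2/N+\tau\sqrt\delta)$. Since $N>C_0$ is large, $\tau^2=O(\delta)$. Equation (C.2) now gives $|\lambda|^2\le1+O(\delta/N)$. □
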